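# The Exact Pointwise Gradient Rate of Muon on Tame Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Li and Tan proved that Muon with finitely many Newton–Schulz iterations drives the gradient to zero on smooth, lower-bounded objectives. Their polynomial rates omit a density-zero set of iterations, and their example showing this to be necessary has infinitely many prescribed bumps. Such a function is not *tame* (definable in an o-minimal structure), whereas standard finite-network losses are. We determine how much tameness helps when the iterates may be unbounded.

We first construct a closed-form analytic objective on $2\times2$ matrices on which unstabilized Muon, at any Newton–Schulz depth, oscillates forever. Every late window $[T,2T]$ contains a gradient of norm at least $1/(\sqrt{\log T}\log\log T)$. With a stabilizer $\varepsilon>0$, the peaks persist until time $\varepsilon^{-4}$. We then prove that on every tame objective, with or without noise and stabilization, the gradient norm is $o(1/\sqrt{\log t})$.

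The two bounds meet in an integral test. A log-exp function $\omega$ is a valid pointwise rate over all tame objectives and all $\varepsilon\ge0$ exactly when $\sum_t\omega(t)^2/t=\infty$. Polynomial rates hold throughout an o-minimal structure exactly when it is polynomially bounded.

## 1 Introduction

Muon trains matrix-valued parameters by passing a normalized momentum matrix through a few Newton–Schulz (NS) iterations [JJB+24]. The tuned quintic used in practice is cheap, but it only roughly approximates the polar factor. Its dynamics can therefore differ qualitatively from those of steepest descent.

Li and Tan [LT26] established last-iterate stationarity for this update, both with a small fixed step and with decreasing steps under persistent noise. They also obtained polynomial rates outside a set of iterations of density zero. A *pointwise* rate asks for more:
$$\|\nabla F(W_t)\|\le C\,\omega(t)\qquad\text{for every large }t.$$
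They ruled out polynomial $\omega$ by placing infinitely many gradient bumps along the trajectory.

That example leaves room for a better theorem about objectives given by finite formulas. Losses assembled from algebraic operations, exponentials and logarithms are tame, and a tame function of one variable has only finitely many bumps. Łojasiewicz-type inequalities also give rates for bounded descent trajectories of tame functions. One might thus hope that tameness removes the exceptional iterations. The important case is that of unbounded iterates, which occurs, for example, with logistic loss on separable data.

**Contributions.**

- **Recurrent peaks on a tame objective.** At every depth, the tuned NS map reverses the order of some pair of singular values (Lemma 3.3). Muon then ascends in one direction while descending in others. We use this to build a relaxation oscillator whose gradient peaks decay only logarithmically (Theorem 4.1). It works from an open set of initial points and tolerates bounded noise.
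- **A pointwise rate on all tame objectives.** In both regimes of [LT26], we prove $\sum_t t^{-1}\sup_{s\ge t}\|\nabla F(W_s)\|^2<\infty$ without assuming bounded iterates (Theorem 5.1).
- **Exact criteria.** We identify the valid log-exp rates by an integral test (Corollary 6.1), and the o-minimal structures that admit polynomial rates (Corollary 6.2).

We know of no earlier pointwise gradient rate for general tame objectives with unbounded iterates, nor of an earlier tame counterexample to polynomial rates for Muon. Table 1 summarizes the results.

**Table 1.** Pointwise gradient behavior of finite-NS Muon on smooth, lower-bounded objectives.

| Work | Objective class | Guarantee | Obstruction |
|---|---|---|---|
| Li–Tan [LT26] | General | $o(1)$ | No polynomial rate; the example is not tame |
| **This work** | Tame | $o((\log t)^{-1/2})$ | Peaks of height $(\log t)^{-1/2}(\log\log t)^{-1}$ |
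| **This work** | Semialgebraic | $O(t^{-\nu})$ for some $\nu>0$ | No uniform exponent $\nu$ |

*Note.* Our obstructions use decreasing steps. They hold for all time when $\varepsilon=0$, and until time $\varepsilon^{-4}$ otherwise.

Section 2 discusses earlier work, and Section 3 fixes the setting. Sections 4 and 5 give the lower and upper bounds, which Section 6 combines. The appendices contain the full proofs.

## 2 Related Work

**Last-iterate and density-one guarantees.** The closest work is [LT26]. We use its descent and tracking estimates, collected in Lemma 3.2. Vernimmen and Glineur [VG26] separate pointwise from density-one guarantees in smooth convex optimization, where the hard function may depend on the horizon. Our example is one fixed function.

**Oscillation and nonconvergence.** Muon can fail to converge because of constant steps [GMB26], skewed noise with fixed momentum [DDJ26], or nonsmoothness [PKC+26]. In our example the gradient does converge to zero, and the loss converges to its infimum. The mechanism is van der Pol's relaxation oscillation [vdP1926]. Cycles are familiar in descent–ascent methods [HMC21]; here the NS map creates the ascent direction inside a minimization method.

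**Rates on tame objectives.** Łojasiewicz-type inequalities [Kur98] yield rates for deterministic and stochastic methods under boundedness assumptions [AB09, Tad15, Jos23]. Versions at infinity appear in the study of semialgebraic functions [KOS00, DG05] and of directional convergence in homogeneous networks [JT20].

**Near-critical values.** Lemma 5.2 is a parametrized form of the talweg argument of Kurdyka and D'Acunto–Kurdyka [Kur98, DK06], and is related to Yomdin's quantitative Sard theorem [Yom83]. The additional step in our upper bound is to show that the loss eventually follows one moving near-critical level.

## 3 Preliminaries

### 3.1 Problem Setup and Muon Update

We equip $\mathbb R^{m\times n}$ with the Frobenius inner product and norm.

**Assumption 3.1.** The objective $F$ is bounded below, and $\nabla F$ is $L$-Lipschitz.

Fix $J\ge1$, and let
$$P(s)=3.4445s-4.7750s^3+2.0315s^5,\qquad \varphi_J=P^{\circ J}.$$
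The NS map $\Phi_\varepsilon(N)$ applies $\varphi_J$ to the singular values of $N/(\|N\|+\varepsilon)$, with $\Phi_0(0)=0$. It is a polynomial in the entries of that normalized matrix. With $g_t=\nabla F(W_t)$ and $G_t=g_t+\zeta_t$, Muon is
$$M_t=\beta_tM_{t-1}+(1-\beta_t)G_t,\qquad N_t=\theta_tM_t+(1-\theta_t)G_t,$$
$$D_t=\Phi_\varepsilon(N_t),\qquad W_{t+1}=W_t-\eta_tD_t,$$
from deterministic $W_1,M_0$. There are constants $0<\ell_J\le u_J$ with $\ell_Js\le\varphi_J(s)\le u_Js$ on $[0,1]$ [LT26, Lemma 3.2]. In particular, $\|D_t\|\le u_J$.

We work in the two regimes for which [LT26] gives density-one rates.

- **Fixed steps (F).** Here $\zeta_t=0$, $\varepsilon>0$, and the parameters are constant, with $\beta\in[0,1)$, $\theta\in[0,1]$ and $0<\eta\le\varepsilon(1-\beta)/(4Lu_J)$. We put $p=0$.
- **Decreasing steps (D).** Here $\varepsilon\ge0$, and $\zeta_t$ is a martingale difference sequence with conditional second moments at most $\sigma^2$. The schedule is $\eta_t=\eta_0t^{-p}$ and $\beta_t=1-\alpha_0t^{-q}$, with $\theta_t\equiv1$ or $\theta_t\equiv\beta_t$, where
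$$\eta_0>0,\qquad 0<\alpha_0\le1,\qquad \tfrac34<p<1,\qquad 2(1-p)<q<2p-1.$$

In (D), the exponent $\mu:=\min\{q/2,\,p-q\}$ exceeds $1-p$. Write $r_t=N_t-g_t$ and $\Pi_{s:t}=\prod_{j=s}^t\beta_j$. The function $\psi(s)=s^2/(s+\varepsilon)$, with $\psi(0)=0$, is $1$-Lipschitz on $[0,\infty)$.

**Lemma 3.2** ([LT26, Theorem 4.2 and its proof, Theorem 5.2, Lemmas C.2, C.4 and C.5]).

(a) *In (F), $g_t\to0$. For some $C_0,c>0$, the quantity $\mathcal V_t=F(W_t)+C_0\|M_t-g_t\|^2$ satisfies*
$$\mathcal V_t-\mathcal V_{t+1}\ge c\big(\|g_t\|^2+\|D_t\|^2+\|M_t-g_t\|^2\big).$$

(b) *In (D), $g_t\to0$ almost surely, $\mathbb E\|r_t\|=O(t^{-\mu})$, and*
$$F(W_{t+1})\le F(W_t)-\ell_J\eta_t\psi(\|g_t\|)+\rho_t,\qquad \rho_t:=(\ell_J+u_J)\eta_t\|r_t\|+\tfrac12Lu_J^2\eta_t^2 .$$

(c) *In (D), $\sum_{s=2}^t\Pi_{s:t}\eta_{s-1}=O(t^{q-p})$ and $\sum_{s=1}^t(1-\beta_s)^2\Pi_{s+1:t}^2=O(t^{-q})$.*

### 3.2 Tame Objectives

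An *o-minimal structure* is a collection of subsets of the spaces $\mathbb R^k$ that contains the semialgebraic sets, is closed under Boolean operations, products and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. A function is *definable* if its graph belongs to the structure, and *tame* if it is definable in some o-minimal structure. The structure $\mathbb R_{\exp}$ generated by the exponential is o-minimal [Wil96]; we call its functions *log-exp*. We use the following facts.

- **(T1)** Outside a finite set, a definable function of one variable is $C^2$ and locally constant or strictly monotone. In particular, it has a limit in $[-\infty,\infty]$ at infinity. Finite sets in a definable family have bounded cardinality, and a definable family of nonempty sets has a definable selection [DM96].
- **(T2)** An o-minimal structure either defines $\exp$ or is *polynomially bounded*. In the second case, each definable function of $R$ is eventually zero or asymptotic to $cR^a$ with $c\ne0$ [Mil94].
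- **(T3)** Every o-minimal structure is contained in another, its *Pfaffian closure*, that defines $\exp$ and the antiderivatives of its own continuous functions of one variable [Spe99].

### 3.3 Order Reversal in the Finite Newton–Schulz Map

**Lemma 3.3 (Order reversal).** *For every $J\ge1$, there are $s_1>s_2>0$ with $s_1^2+s_2^2=1$ and $\varphi_J(s_1)<\varphi_J(s_2)$.*

Fix such a pair and define the orthonormal matrices
$$B_1=\begin{pmatrix}s_1&0\\0&s_2\end{pmatrix},\qquad B_2=\frac1{\sqrt2}\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad B_3=\frac1{\sqrt2}\begin{pmatrix}0&-1\\1&0\end{pmatrix}.$$
For larger $m,n$, pad them with zeros.

**Lemma 3.4 (An ascent direction).** *There are $\varrho,c,C>0$, depending only on $J$, with the following property. For $|a|\le\varrho$ and $b\in\mathbb R$, the velocities $v_i=\langle-\Phi_0(-B_1+aB_2+bB_3),B_i\rangle$ satisfy*
$$v_2=\gamma_-a,\qquad v_3=-\gamma_+b,\qquad\text{where}\quad |\gamma_-|\le C,\quad \gamma_+\ge\frac{c}{1+|b|}.$$
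*If also $|b|\le\varrho$, then $v_1\ge c$ and $\gamma_-\ge c$.*

Thus, when the gradient points nearly along $-B_1$, Muon descends along $B_1$ and $B_3$ but ascends along $B_2$. Both lemmas are proved in Appendix A.

## 4 Recurrent Gradient Peaks on a Tame Objective

Let $m,n\ge2$ and fix a schedule from (D). Choose $\nu\in(0,1/4]$ so small that
$$\mu_0:=(1+2\nu)(1-p)<\min\{\mu,1/4\}.\tag{4.1}$$
A *profile* is a nonincreasing $C^2$ function $A:[x_*,\infty)\to(0,1]$ such that
$$A(x)\ge x^{-\nu},\qquad x|A'(x)|+x^2|A''(x)|\le A(x),\qquad \Psi(x):=\int_x^\infty\frac{A(u)^2}{u}\,du<\infty.\tag{4.2}$$
For large $x_*$, two examples are
$$A(x)=\frac1{\sqrt{\log x}\,\log\log x},\quad \Psi(x)=\frac1{\log\log x};\qquad\qquad A(x)=x^{-\nu},\quad\Psi(x)=\frac{x^{-2\nu}}{2\nu}.\tag{4.3}$$

Let $x,y,z$ be the coordinates of $W$ along $B_1,B_2,B_3$, and let $S(u)=5u/\sqrt{1+u^2}$. For a small $h>0$, put $x_0=\max\{x_*,h^{-4}\}$ and
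$$X=\sqrt{x_0^2+x^2},\qquad Y=S\Big(\frac{y}{h^2X}\Big),\qquad Z=S\Big(\frac{z}{A(X)}\Big).$$
The objective is a dilation of
$$f(W)=\Psi(X)+h^3A(X)^2\,U(Y,Z),\qquad U(Y,Z)=\tfrac14Z^4-\tfrac32Z^2-YZ.\tag{4.4}$$
It is definable in any structure that defines $A$ and $\Psi$. For both examples in (4.3) it is real analytic. It is log-exp in the first case, and semialgebraic in the second when $\nu$ is rational.

**Theorem 4.1 (Peaks in every dyadic window).** *Fix $J$, a schedule from (D), a profile $A$, a noise bound $\sigma\ge0$, and $\chi\in(0,1)$. There are $h,\Lambda,T_0>0$ and a nonempty open set $\mathcal O$ for which the following holds.*

*The objective $F(W)=\Lambda^2f(W/\Lambda)$ is positive and satisfies Assumption 3.1. Take any $\varepsilon\ge0$, any $W_1\in\mathcal O$, $M_0=0$, and any martingale difference noise with $\|\zeta_t\|\le\sigma$. With probability at least $1-\chi$,*
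$$\max_{T\le t\le2T}\|g_t\|\ge A(T)\qquad\text{for all integers }T\ge T_0\text{ with }2T\le\varepsilon^{-4}.\tag{4.5}$$
*When $\varepsilon=0$, this covers all $T\ge T_0$, and on the same event $F(W_t)\to0=\inf F$.*

With exact gradients the conclusion is deterministic. For $\varepsilon=0$, the same run has $\|g_t\|\le t^{-(1-p)}$ on a density-one set of iterations [LT26, Theorem 6.3].

### 4.1 Proof Sketch: A Relaxation Oscillator Driven by Descent

The term $\Psi(X)$ pulls $x$ to infinity and supplies a background gradient of size $A^2/X$. The fast variable $Z$ settles in one well of $U$. The full gradient then points nearly along $-B_1$, so Lemma 3.4 makes $Y$ move uphill. This raises the occupied well until it disappears.

The variable $Z$ then falls into the other well, and during the fall the gradient has size of order $A$. In the new well the drift of $Y$ reverses, so the process repeats. Each half-cycle multiplies $X$ by $1+\Theta(h)$. Appendix B proves this for the discrete algorithm, including momentum, noise and stabilization.

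## 5 A Pointwise Rate on Every Tame Objective

The construction needs $\int^\infty A(x)^2\,dx/x<\infty$. We next show that every tame objective obeys this restriction, however sparse its peaks are.

**Theorem 5.1 (Logarithmic pointwise rate).** *Let $F$ satisfy Assumption 3.1 and be definable in an o-minimal structure $\mathcal S$. In regime (F) or (D), there is a positive, eventually nonincreasing function $E$, definable in $\mathcal S$, such that*
$$\int^\infty E(R)\,\frac{dR}R<\infty\qquad\text{and}\qquad\|g_t\|^2=O\big(E(t^{(1-p)/4})\big)\quad\text{a.s.}$$
*Consequently, almost surely,*
$$\sum_{t\ge1}\frac1t\,\sup_{s\ge t}\|g_s\|^2<\infty,\qquad\|g_t\|=o\big((\log t)^{-1/2}\big).\tag{5.1}$$

Tameness cannot be dropped. The example in [LT26, Proposition 6.1] has gradients at least $1/k$ at times at least $Ce^{k^2/5}$, which violates (5.1).

### 5.1 Proof Sketch: Following a Moving Near-Critical Level

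The first ingredient confines near-critical values in a large ball to finitely many levels.

**Lemma 5.2 (Near-critical levels).** *If $F$ is $C^1$ and definable, there are definable functions $\lambda_1,\dots,\lambda_K:[1,\infty)\to\mathbb R$ such that*
$$\min_i|F(W)-\lambda_i(R)|\le2mn\,R\,\|\nabla F(W)\|\qquad\text{whenever }R\ge1,\ \|W\|\le R.$$

The second expresses descent in terms of a padded path length. Put $\kappa=(1-p)/4$ and
$$R_t=1+\|W_1\|+\sum_{s<t}\big(\|W_{s+1}-W_s\|+s^{\kappa-1}\big).$$
Then $R_t\ge\max\{\|W_t\|,t^\kappa\}$, and the increments of $R_t$ are bounded.

**Lemma 5.3 (Descent per unit length).** *In either regime, there are deterministic $c,C,\kappa_1>0$ and a sequence $V_t$ such that, almost surely, for all large $t$,*
$$V_t-V_{t+1}\ge c\,\|g_t\|\,(R_{t+1}-R_t),\tag{5.2}$$
$$0\le V_t-F(W_t)\le C(V_t-V_{t+1})+R_t^{-\kappa_1}.\tag{5.3}$$

Each time $R_t$ doubles, the loss therefore drops by a fixed fraction of its distance to the nearest level. A convergent definable level moves by a summable and eventually *monotone* amount per doubling. The loss can cross a wide gap between levels only downward, so it eventually follows one level. Its drops then inherit a monotone summable bound, and smoothness turns this into a bound on every gradient. The details are in Appendix C.

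## 6 Exact Criteria for Pointwise Rates

Assume $m,n\ge2$. All objectives in this section satisfy Assumption 3.1.

**Corollary 6.1 (Integral test).** *Let $\omega:[1,\infty)\to(0,\infty)$ be log-exp.*

(i) *If $\sum_t\omega(t)^2/t=\infty$, then $\|g_t\|=o(\omega(t))$ almost surely on every tame objective, in both regimes.*

(ii) *If $\sum_t\omega(t)^2/t<\infty$, then for every $J$ and every schedule from (D), there is a tame objective and a run with $\varepsilon=0$ and exact gradients for which $\max_{T\le t\le2T}\|g_t\|/\omega(t)\to\infty$.*

For example, $(\log t)^{-1/2}(\log\log t)^{-a}$ is a valid rate exactly when $a\le1/2$.

**Corollary 6.2 (Polynomial rates).** *For an o-minimal structure $\mathcal S$, the following are equivalent.*

(i) *$\mathcal S$ is polynomially bounded.*

(ii) *Every run in (F) or (D) on an $\mathcal S$-definable objective satisfies $\|g_t\|=O(t^{-\nu})$ almost surely, for some $\nu>0$.*

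*Moreover, for any fixed schedule from (D) with $\varepsilon=0$, no single $\nu>0$ works for all semialgebraic objectives.*

**Scope of the lower bound.** By (4.5), the rates excluded in Corollary 6.1(ii) also cannot hold with constants uniform in $\varepsilon\in(0,1]$. We do not know whether Theorem 5.1 is sharp for one fixed $\varepsilon>0$ as $t\to\infty$, which includes regime (F). In that limit the NS map becomes nearly linear and the order reversal disappears. The question then resembles the non-oscillation problem for Euclidean gradient trajectories; see [KMP00] for the related gradient conjecture.

## Appendix A. Supporting Results for Section 3

### A.1 Proof of Lemma 3.3

The positive zeros of $P'(s)=3.4445-14.325s^2+10.1575s^4$ are $s_-\in(0.55,0.56)$ and $s_+\in(1.05,1.06)$. The polynomial $P$ is positive on $(0,\infty)$, increases on $[0,s_-]$, decreases on $[s_-,s_+]$, and increases afterwards. Direct evaluation gives
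$$P^*:=P(s_-)\in(1.20,1.21),\qquad P(1.21)<1,\qquad P(1)=0.701>s_-.$$
Hence $P$ maps $[0,P^*]$ into itself, and $\varphi_J\le P^*$ on $[0,1]$.

Consider the finite set $\mathcal M=\{s\in(0,1):\varphi_J(s)=P^*\}$. Let $Q:[0,P^*]\to[0,s_-]$ invert the first increasing branch of $P$. The map $Q\circ P$ sends $\mathcal M\cap(1/\sqrt2,1)$ injectively into $\mathcal M\cap(0,s_-]$, and every point $s$ of its image satisfies $s_-<P(s)<P^*$.

The point $s^\circ=Q^{\circ J}(P^*)$ also lies in $\mathcal M\cap(0,s_-]$. It is outside that image, because $P(s^\circ)=P^*$ if $J=1$ and $P(s^\circ)\le s_-$ otherwise.

Thus $\mathcal M$ has more points below $1/\sqrt2$ than above it. Some $s_2\in\mathcal M\cap(0,1/\sqrt2)$ therefore has $s_1=\sqrt{1-s_2^2}\notin\mathcal M$, and $\varphi_J(s_1)<P^*=\varphi_J(s_2)$. ∎

### A.2 Proof of Lemma 3.4

It suffices to treat $2\times2$ matrices. Let $N=-B_1+aB_2+bB_3$. Decompose it orthogonally as $N_++N_-$, where $N_+\in\operatorname{span}\{I,B_3\}$ and $N_-$ is symmetric and traceless. Left and right multiplication by rotations preserve both subspaces.

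For small $|a|$, we have $\det N=s_1s_2+(b^2-a^2)/2>0$. So $N=O_1\operatorname{diag}(\sigma_1,\sigma_2)O_2$ with rotations $O_1,O_2$. Since $N_-\ne0$, we may take $\sigma_1>\sigma_2>0$. With $d_i=\varphi_J(\sigma_i/\|N\|)$, it follows that
$$\Phi_0(N)=\gamma_+N_+-\gamma_-N_-,\qquad\gamma_+=\frac{d_1+d_2}{\sigma_1+\sigma_2},\qquad\gamma_-=\frac{d_2-d_1}{\sigma_1-\sigma_2}.$$
This gives the formulas for $v_2$ and $v_3$. The bounds follow from $\gamma_+\ge\ell_J/\|N\|$, $|\gamma_-|\le\max_{[0,1]}|\varphi_J'|/\|N\|$, and $\|N\|^2=1+a^2+b^2$.

At $a=b=0$, we have $v_1=s_1\varphi_J(s_1)+s_2\varphi_J(s_2)>0$, and $\gamma_->0$ by Lemma 3.3. Continuity gives the last assertion. ∎

## Appendix B. Proofs for Section 4: Recurrent Peaks

In this appendix, $c$, $C$ and implicit constants depend only on $J$ unless stated otherwise, and $h$ is sufficiently small. We write $u\asymp w$ if $u=kw$ for some $k\in[c,C]$; in particular, $u$ and $w$ have the same sign. We abbreviate $A=A(X)$ and $U_Z=Z^3-3Z-Y$.

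### B.1 Derivatives of the Objective

The functions $S(u)$, $(1+|u|)S'(u)$ and $(1+u^2)S''(u)$ are bounded. By (4.2) and $X\ge h^{-4}$, the following bounds hold everywhere:
$$|\partial_XY|+|\partial_XZ|\le\frac CX,\quad\|\nabla Y\|\le C,\quad\|\nabla Z\|\le\frac CA,\quad\|\nabla^2Y\|\le\frac CX,\quad\|\nabla^2Z\|\le\frac C{A^2}.\tag{B.1}$$
Since $|Y|,|Z|<5$, the function $U$ and its derivatives are bounded. The first two derivatives of $A^2$ are $O(A^2)$, and $\Psi',\Psi''$ are bounded. Hence $f$ has a bounded Hessian.

Condition (4.2) gives $A(u)\ge A(X)X/u$ for $u\ge X$, so $\Psi(X)\ge A^2/2$. Thus $f>0$ for small $h$. Also $f\to0$ as $x\to\infty$, uniformly in the other coordinates.

Let $\mathcal K=\{x\ge x_0,\ |Y|\le4,\ |Z|\le4\}$. On $\mathcal K$, we have $dX/dx\asymp1$, and $S'\asymp1$ at both of its arguments. Differentiation gives
$$\partial_Xf=-\frac{A^2}X\big(1+O(h^3)\big),\qquad\partial_yf=-\frac{hA^2}XS'Z,\qquad\partial_zf=h^3AS'U_Z.$$
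Consequently, on $\mathcal K$,
$$\nabla f=|\partial_xf|\,(-B_1+aB_2+bB_3),\qquad|\partial_xf|\asymp\frac{A^2}X,\quad a\asymp-hZ,\quad b\asymp\frac{h^3X}AU_Z.\tag{B.2}$$
In particular $|a|\le\varrho$. Call a point of $\mathcal K$ *slow* if $|b|\le\varrho$, and *fast* otherwise.

### B.2 One-Step Estimates

A step from $W\in\mathcal K$ is *accurate* if it has the form
$$W'=W+\eta\big(-\Phi_0(\nabla f(W))+\xi\big),\qquad\|\xi\|\le h^2,\qquad0<\eta\le A^2/X.\tag{B.3}$$
Write $\delta=\eta/X$, and let $\Delta$ denote the change over the step.

**Lemma B.1.** *An accurate step has the following properties.*

(i) *Always, $|\Delta x|\le C\eta$, $|\Delta Y|\le C\delta/h$, and $|\Delta Y|+|\Delta Z|\le Ch$.*

(ii) *At a slow point, $|U_Z|\le Ch$, $\Delta x\ge c\eta$, and $\Delta U\le C\delta/h$. If also $|Z|\ge1/3$, then $\operatorname{sign}(Z)\,\Delta Y\le-c\delta/h$.*

(iii) *At a fast point, $U_Z\,\Delta Z<0$ and $\Delta U\le-c\delta/h^3$.*

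*Proof.* Condition (B.3) and $X\ge h^{-4}$ give
$$\delta\le h^8,\qquad \eta/A\le h^4,\qquad \eta^2/A^2\le\delta\le h^4\eta/A.$$
Along the step, $X$ and $A$ change by factors $1+O(h)$. Let $v_i$ be as in Lemma 3.4. Taylor's formula and (B.1) yield
$$\Delta x=\eta\big(v_1+O(h^2)\big),\qquad\Delta Y=\frac{\delta S'}{h^2}\big(v_2+O(h^2)\big),\qquad\Delta Z=\frac{\eta S'}A\big(v_3+O(h^2)\big).$$
Since $|v_2|\le Ch$, this proves (i). Moreover, $(\Delta Y)^2+(\Delta Z)^2\le C\delta$. Using (B.2), we obtain
$$\Delta U=U_Z\,\Delta Z+O(\delta/h),\qquad U_Z\,\Delta Z\asymp\frac\delta{h^3}\,b\,\big(v_3+O(h^2)\big).$$

At a slow point, $|U_Z|\le CA/(h^3X)\le Ch$. Lemma 3.4 gives $v_1\ge c$, $v_2\asymp-hZ$ and $bv_3\le0$, which proves (ii). At a fast point, $|b|>\varrho$, $|v_3|\ge c$ and $bv_3<0$, which proves (iii). ∎

### B.3 One Half-Cycle

Define
$$\mathcal H_\pm=\{x\ge2x_0,\ \ \pm Y\in[1,3],\ \ \pm Z\in[1/2,1]\}.$$

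**Lemma B.2.** *Let $(W_t)$ be a sequence with step sizes satisfying $\sum_t\eta_t=\infty$, all of whose steps from points of $\mathcal K$ are accurate. If $W_{t_0}\in\mathcal H_\pm$, then $W_{t_1}\in\mathcal H_\mp$ for some $t_1>t_0$, and*
$$\sum_{t_0\le t<t_1}\eta_t\le ChX_{t_0},\qquad x_{t_1}\ge x_{t_0}+chX_{t_0}.$$
*Moreover, $\|\nabla f(W_t)\|\ge ch^3A(X_t)$ for some $t\in[t_0,t_1]$.*

*Proof.* Lemma B.1 is invariant under $(Y,Z)\mapsto(-Y,-Z)$, so assume $W_{t_0}\in\mathcal H_+$. Let $t_1\le\infty$ be the first later time at which $Z\le-1/2$. We prove by induction, for finite $t\in[t_0,t_1]$, that
$$W_t\in\mathcal K,\qquad Y_t\ge-3,\qquad\big(Z_t<1/2\ \Rightarrow\ Y_t\le-6/5\big).\tag{B.4}$$
This holds at $t_0$. Suppose that it holds on $[t_0,t)$.

*Slow steps lower $Y$.* At a slow time $s\in[t_0,t)$, we have $Y_s=Z_s^3-3Z_s+O(h)$ and $Z_s>-1/2$. Since $Z^3-3Z\ge-26/27$ on $[-1/2,1/3]$, condition (B.4) forces $Z_s\ge1/3$. Therefore
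$$\Delta Y_s\le-c\delta_s/h,\qquad Y_s\ge-2-Ch.$$

*Fast steps take little time.* Let $\Sigma$ and $\Sigma'$ be the sums of $\delta_s$ over the slow and fast times in $[t_0,t)$, respectively. Summing the increments of the bounded quantities $U$ and $Y$ gives
$$ch^{-3}\Sigma'\le C+Ch^{-1}\Sigma,\qquad ch^{-1}\Sigma\le C+Ch^{-1}\Sigma'.$$
For small $h$, it follows that
$$\Sigma\le Ch,\qquad\Sigma'\le Ch^3.\tag{B.5}$$
Hence $X_s=(1+O(h))X_{t_0}$ on $[t_0,t]$, and $x_t\ge x_{t_0}-ChX_{t_0}\ge x_0$. The fast steps move $Y$ by at most $Ch^2$ in total.

*The bounds persist.* We have $Y_t\le3+Ch^2$. Starting from the last slow time, or from $t_0$ if there is none, also gives $Y_t\ge-2-Ch$.

If $Z_{t-1}\ge3$, then $U_Z\ge14$, so the point is fast and $Z$ decreases. Otherwise $Z_t\le3+Ch$. In either case $Z_t\ge-1/2-Ch$. Thus $W_t\in\mathcal K$.

Suppose that $Z_t<1/2$, and let $j\in[t_0,t)$ be the last time with $Z_j\ge1/2$. Then $Z_j=1/2+O(h)$, and $Z$ decreases at step $j$. Whether $j$ is slow or fast, Lemma B.1 implies $U_Z(Y_j,Z_j)\ge-Ch$. Hence
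$$Y_t\le Y_j+Ch^2\le-11/8+Ch\le-6/5.$$
This closes the induction.

*The half-cycle ends.* By (B.5), $\sum_{t_0\le s<t}\eta_s\le ChX_{t_0}$ for every finite $t\le t_1$, so $t_1<\infty$. Over $[t_0,t_1]$, the variable $Y$ falls by at least $2$. Lemma B.1(i) and (B.5) then give $\Sigma\ge ch$, whence
$$x_{t_1}-x_{t_0}\ge X_{t_0}(c\Sigma-C\Sigma')\ge chX_{t_0}.$$
Together with (B.4), this shows $W_{t_1}\in\mathcal H_-$.

Finally, at the first time after $t_0$ with $Z\le0$, we have $Z=O(h)$ and $Y\le-6/5$. There $U_Z\ge1$, so $|\partial_zf|\ge ch^3A$. ∎

### B.4 Proof of Theorem 4.1

Fix $h$, small in terms of $J$ and $p$, and let $\Lambda\ge1$. The Lipschitz constant of $\nabla F$ does not depend on $\Lambda$. Set
$$\mathcal O=\Lambda\cdot\{2x_0<x<3x_0,\ 1<Y<3,\ 1/2<Z<1\}.$$
We apply Lemma B.2 to $\widetilde W_t=W_t/\Lambda$, with step sizes $\widetilde\eta_t=\eta_t/\Lambda$. Note that $g_t=\Lambda\nabla f(\widetilde W_t)$. Below, $X_t$ refers to $\widetilde W_t$. The constants $K_i$ may depend on the fixed data and on $h$, but not on $\Lambda$, $\varepsilon$, $W_1$ or the noise law.

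*Step 1: the steps are small.* Put $\tau_t=\sum_{s<t}\widetilde\eta_s$. The bound $\|D_t\|\le u_J$ and (4.2) give
$$X_t\le4x_0+u_J\tau_t\le K_1t^{1-p},\qquad \frac{A(X_t)^2}{X_t}\ge\frac{t^{-\mu_0}}{K_2}.\tag{B.6}$$
Since $\mu_0<p$, the step-size condition in (B.3) holds for all $t$ once $\Lambda\ge\eta_0K_2$.

*Step 2: the directions are accurate.* Because $M_0=0$, we can write $N_t=\sum_{s\le t}w_{s,t}G_s$ with deterministic nonnegative weights. Their total is $\bar w_t=1-\theta_t\Pi_{1:t}\ge\alpha_0$. They satisfy $\sum_{s<j}w_{s,t}\le\Pi_{j:t}$ for $j\le t$. Lemma 3.2(c) and $1-\theta_t\le1-\beta_t$ therefore give
$$\Big\|\sum_sw_{s,t}(g_s-g_t)\Big\|\le Lu_J\sum_{j=2}^t\Pi_{j:t}\eta_{j-1}\le K_3t^{q-p},\qquad\sum_sw_{s,t}^2\le K_3t^{-q}.$$
The Azuma–Hoeffding inequality, applied entrywise, yields
$$\mathbb P\Big(\Big\|\sum_sw_{s,t}\zeta_s\Big\|>Ht^{-\mu_0}\Big)\le2mn\exp\big(-H^2t^{q-2\mu_0}/K_4\big).$$
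For large $H$, these probabilities sum to at most $\chi$. By (4.1), with probability at least $1-\chi$,
$$\|N_t-\bar w_tg_t\|\le K_5t^{-\mu_0}\qquad\text{for all }t.$$

Work on this event. Suppose that $\widetilde W_t\in\mathcal K$ and $t\le\varepsilon^{-4}$. Then $\varepsilon\le t^{-\mu_0}$, while (B.2) and (B.6) give $\bar w_t\|g_t\|\ge\Lambda t^{-\mu_0}/K_6$. For large $\Lambda$, it follows that $N_t\neq0$ and
$$\Big\|\frac{N_t}{\|N_t\|+\varepsilon}-\frac{g_t}{\|g_t\|}\Big\|\le\frac{2\|N_t-\bar w_tg_t\|+\varepsilon}{\bar w_t\|g_t\|}\le\frac{K_7}\Lambda.$$
The NS polynomial is Lipschitz on the unit ball, so the step is accurate once $\Lambda$ is large enough.

If $\varepsilon>0$, replace all steps at times $t>\varepsilon^{-4}$ by $-\widetilde\eta_t\Phi_0(\nabla f(\widetilde W_t))$. This preserves (B.6) and does not change the iterates appearing in (4.5). Every step from $\mathcal K$ is now accurate.

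*Step 3: every late window contains a peak.* Lemma B.2 divides the sequence into infinitely many consecutive half-cycles. For large $T$, a half-cycle starting by time $2T$ advances $\tau$ by at most
$$Ch(4x_0+u_J\tau_{2T})\le C'h\,\tau_{2T},$$
where $C'$ depends only on $J$. On the other hand, $(\tau_{2T}-\tau_T)/\tau_{2T}\to1-2^{p-1}$. We require at the outset that $3C'h<1-2^{p-1}$. Then $[T,2T]$ contains a complete half-cycle for all $T\ge T_0$, with $T_0$ independent of $\varepsilon$, $W_1$ and the noise.

At the peak of that half-cycle, $\|g_t\|\ge c\Lambda h^3A(X_t)$. Take $\Lambda\ge1/(ch^3)$, and enlarge $T_0$ so that $K_1(2T)^{1-p}\le T$ for $T\ge T_0$. Monotonicity of $A$ proves (4.5).

For $\varepsilon=0$, Lemma B.2 also gives $x_t\to\infty$, and hence $F(W_t)\to0$. ∎

## Appendix C. Proofs for Section 5: The Pointwise Rate

### C.1 Proof of Lemma 5.2

The image $I_R$ of the closed ball of radius $R$ under $F$ is a compact interval. For $u\in I_R$, choose definably a minimizer $\Gamma_R(u)$ of $\|\nabla F\|$ on $\{\|W\|\le R,\ F(W)=u\}$. Let $m_R(u)$ be the minimum.

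Call $u$ *regular* if it is interior to $I_R$ and has a neighborhood on which $\Gamma_R$ is $C^1$, and $m_R$ and each entry of $\Gamma_R$ are constant or strictly monotone. By (T1), the nonregular points form a definable family of finite sets of bounded size. List them increasingly as $\lambda_1(R),\dots,\lambda_K(R)$, repeating the last if necessary.

Let $\|W\|\le R$, and suppose that $u=F(W)$ is regular; otherwise there is nothing to prove. Move from $u$ to an adjacent level $\lambda_i(R)$ in a direction in which $m_R$ does not increase. Each entry of $\Gamma_R$ is monotone on this interval, so the corresponding arc has length at most $2mnR$. Since $F(\Gamma_R(s))=s$, integration along the arc gives
$$|u-\lambda_i(R)|\le2mnR\,m_R(u)\le2mnR\,\|\nabla F(W)\|.\qquad∎$$

### C.2 Proof of Lemma 5.3

In (F), take $V_t=\mathcal V_t+\sum_{s\ge t}s^{-3/2}$. We have
$$\|g_t\|(R_{t+1}-R_t)\le C\big(\|g_t\|^2+\|D_t\|^2\big)+t^{-3/2}.$$
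Both assertions follow from Lemma 3.2(a) and $R_t=O(t)$, with $\kappa_1=1/4$.

In (D), take
$$V_t=F(W_t)+\sum_{s\ge t}\big(2\rho_s+s^{-1-2\kappa}\big).$$
Here $\mathbb E\rho_s=O(s^{-p-\mu}+s^{-2p})$, and both exponents are less than $-1$. For some deterministic $\kappa_1>0$, Tonelli's theorem gives $\sum_ss^{\kappa_1}(2\rho_s+s^{-1-2\kappa})<\infty$ almost surely. The tail in $V_t$ is therefore $o(t^{-\kappa_1})$, and is eventually at most $R_t^{-\kappa_1}$.

Lemma 3.2(b) implies
$$V_t-V_{t+1}\ge\ell_J\eta_t\psi(\|g_t\|)+\rho_t+t^{-1-2\kappa}.$$
In particular, (5.3) holds. Since $\|N_t\|\|D_t\|\le u_J\psi(\|N_t\|)$, we also have
$$\eta_t\|g_t\|\|D_t\|\le u_J\eta_t\psi(\|g_t\|)+2u_J\eta_t\|r_t\|\le u_J\eta_t\psi(\|g_t\|)+2\rho_t.$$
Finally, once $\|g_t\|\le1$,
$$\|g_t\|t^{\kappa-1}\le\eta_t\|g_t\|^2+\frac{t^{2\kappa-2}}{\eta_t}\le(1+\varepsilon)\eta_t\psi(\|g_t\|)+\frac{t^{-1-2\kappa}}{\eta_0}.$$
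These three inequalities prove (5.2). ∎

### C.3 Proof of Theorem 5.1

Fix a path on which $g_t\to0$ and Lemma 5.3 holds. Then $V_t$ is eventually nonincreasing and has a finite limit $V_\infty$. Define
$$t_k=\min\{t:R_t\ge2^k\},\qquad w_k=V_{t_k},\qquad y_{i,k}=w_k-\lambda_i(2^{k+1}).$$
All assertions below concern sufficiently large $k$.

*Step 1: distance from the levels forces descent.* Since $R_t$ has bounded increments, $R_{t_{k+1}}-R_{t_k}\ge2^{k-1}$. By (5.2), some $t\in[t_k,t_{k+1})$ satisfies $\|g_t\|\le C2^{-k}(w_k-w_{k+1})$. At this time $\|W_t\|\le2^{k+1}$, and (5.3) gives
$$|F(W_t)-w_k|\le C(w_k-w_{k+1})+2^{-\kappa_1k}.$$
Lemma 5.2 now provides a deterministic $c_1\in(0,1]$ such that
$$w_k-w_{k+1}\ge c_1d_k-2^{-\kappa_1k},\qquad d_k:=\min_i|y_{i,k}|.\tag{C.1}$$
In particular, $d_k\to0$. Each $\lambda_i$ has a limit by (T1), so the minimum is attained in the nonempty set $I=\{i:\lambda_i(R)\to V_\infty\}$.

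*Step 2: the envelope.* Choose a rational $\kappa_2\in(0,\kappa_1]$ with $2^{-\kappa_2}>1-c_1/4$. Put
$$E(R)=R^{-\kappa_2}+\sum_i|\lambda_i(4R)-\lambda_i(2R)|,\qquad e_k=E(2^k),$$
where the sum runs over all levels with a finite limit. The function $E$ is deterministic, definable and positive. It tends to zero, so it is eventually nonincreasing. Each level in the sum is eventually monotone, which gives $\sum_ke_k<\infty$ and hence $\int^\infty E(R)\,dR/R<\infty$.

The ratio $E(2R)/E(R)$ has a limit. That limit is at least $2^{-\kappa_2}$, because $E(R)\ge R^{-\kappa_2}$. Together with (C.1), this yields
$$(1-c_1/4)\,e_k\le e_{k+1}\le e_k,\qquad y_{i,k+1}\le y_{i,k}-c_1d_k+2e_k\quad(i\in I).\tag{C.2}$$

*Step 3: for each $i\in I$, the sequence $z_{i,k}=y_{i,k}/e_k$ is bounded or tends to $\pm\infty$.* For $j\in I$, the difference $z_{i,k}-z_{j,k}$ is a definable function evaluated at $2^k$. It therefore has a limit in $[-\infty,\infty]$. Take any $H\ge8/c_1$ that exceeds twice the absolute value of each finite such limit.

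If $H\le|z_{i,k}|\le3H$ and $k$ is large, then $|z_{j,k}|\ge|z_{i,k}|/2$ for every $j\in I$. So $d_k\ge|y_{i,k}|/2$, and (C.2) gives
$$y_{i,k+1}\le y_{i,k}-\tfrac{c_1}4|y_{i,k}|.$$
For either sign of $y_{i,k}$, the bounds on $e_{k+1}$ imply $z_{i,k+1}\le z_{i,k}$.

In all cases, (C.2) gives $z_{i,k+1}\le(z_{i,k}+2)\,e_k/e_{k+1}$, where $1\le e_k/e_{k+1}\le4/3$. Thus $z_{i,k}\le H$ implies $z_{i,k+1}\le3H$, and $z_{i,k}\le-3H$ implies $z_{i,k+1}\le-H$.

For every large $H$, the half-lines $(-\infty,3H]$ and $(-\infty,-H]$ are therefore eventually forward invariant. By the first, the sequence tends to $+\infty$ or is bounded above. By the second, it tends to $-\infty$ or is bounded below.

*Step 4: one of these sequences is bounded.* Otherwise $d_k/e_k\to\infty$, and (C.2) gives
$$y_{i,k+1}\le y_{i,k}-c_1d_k/2\qquad(i\in I).$$
Each $y_{i,k}$ is then eventually strictly decreasing with limit zero, so it is positive. Taking the minimum over $I$ gives $d_{k+1}\le(1-c_1/2)d_k$. By (C.2), $d_k/e_k$ is eventually nonincreasing, a contradiction.

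Hence $y_{i,k}=O(e_k)$ for one fixed $i\in I$, and
$$w_k-w_{k+1}\le|y_{i,k}|+|y_{i,k+1}|+e_k=O(e_k).\tag{C.3}$$

*Step 5: from loss drops to gradients.* Let $t\in[t_k,t_{k+1})$. For $s\ge t$, smoothness gives $\|g_s\|\ge\|g_t\|-L(R_s-R_t)$. Also $R_{t_{k+2}}-R_t\ge2^{k+1}\ge\|g_t\|/L$. A left Riemann sum of a nonincreasing function dominates its integral, so (5.2) implies
$$w_k-w_{k+2}\ge c\sum_{s=t}^{t_{k+2}-1}\|g_s\|(R_{s+1}-R_s)\ge c\int_0^{\|g_t\|/L}\big(\|g_t\|-Lu\big)\,du=\frac{c\|g_t\|^2}{2L}.$$
By (C.2) and (C.3), $\|g_t\|^2=O(e_{k+1})$. Since $t^\kappa\le R_t<2^{k+1}$, this is $O(E(t^\kappa))$.

Monotonicity and integrability of $E$ give the convergent series in (5.1). Its terms with indices in $[\sqrt t,t]$ sum to at least $(\tfrac12\log t-1)\|g_t\|^2$, and this sum tends to zero. ∎

## Appendix D. Proofs for Section 6: Exact Criteria

### D.1 Proof of Corollary 6.1

(i) The ratio $E(t^\kappa)/\omega(t)^2$ is definable in the Pfaffian closure of a structure defining $F$, so it has a limit. Since $\sum E(t^\kappa)/t$ converges and $\sum\omega(t)^2/t$ diverges, the limit is zero. Now apply Theorem 5.1.

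(ii) Work in the Pfaffian closure of $\mathbb R_{\exp}$, with $x$ large. Choose a rational $\nu\in(0,1/4]$ satisfying (4.1), and set
$$\Omega(x)=\int_x^\infty\frac{\omega(u)^2}u\,du,\qquad A(x)=\frac{\omega(x)}{\Omega(x)^{1/4}}+x^{-\nu}.$$
The integral $\Omega$ is finite because $\omega$ is eventually monotone. We have $A/\omega\to\infty$. Also $\int^\infty A^2\,dx/x<\infty$, since $\int_x^\infty\omega^2\Omega^{-1/2}\,du/u=2\sqrt{\Omega(x)}$. By (T3), both $A$ and $\Psi$ are definable. By (T1), both $A$ and $\omega$ are eventually $C^2$ and decrease to zero.

The definable function $k(x)=xA'(x)/A(x)$ has a limit, which lies in $[-\nu,0]$ because $A\ge x^{-\nu}$. The limit of $xk'(x)$ must be zero, since $k$ is bounded. As $x^2A''/A=xk'+k^2-k$, we get
$$x|A'|+x^2|A''|\le\big(2\nu+\nu^2+o(1)\big)A\le A.$$
Thus $A$ is a profile. Theorem 4.1 with $\sigma=\varepsilon=0$ gives
$$\max_{T\le t\le2T}\frac{\|g_t\|}{\omega(t)}\ge\frac{A(T)}{\omega(T)}\longrightarrow\infty.\qquad∎$$

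### D.2 Proof of Corollary 6.2

If $\mathcal S$ is polynomially bounded, then (T2) and $E(R)\to0$ give $E(R)=O(R^{-a})$ for some $a>0$. Theorem 5.1 yields a polynomial rate.

Otherwise $\mathcal S$ defines $\exp$, and hence the first profile in (4.3) together with its $\Psi$. Theorem 4.1 gives an $\mathcal S$-definable objective with no polynomial rate.

For the final assertion, use the second profile in (4.3) with arbitrarily small rational $\nu$. ∎
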